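# Planewave bounds of arbitrary order for many-electron eigenvalues and eigenvectors: clusters with a nearly linear basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N$-electron Coulomb Hamiltonian in a neutral periodic cube of side $L\ge1$, with bounded nuclear charge per unit ball. Point nuclei are allowed. Fix any exponents $\alpha$ and $r$. For every sufficiently large cutoff $K$ with $L\le K^\alpha$, we construct a few-body Hamiltonian on the usual planewave space. Its eigenvalues in a window of fixed width above the ground state agree with the exact ones, index by index, within $K^{-r}$. This bounds the total error and needs no spectral gap. The density matrix of a cluster is recovered, after an explicit unitary transformation, within $K^{-r}$ divided by a computed gap. At fixed density, $C_\theta N(N/\varepsilon)^\theta$ planewaves therefore give accuracy $\varepsilon$, for every $\theta>0$. The coefficients of the Hamiltonian are obtained in polynomially many operations. The body order and the threshold on $K$ do not depend on the size of the system, but we do not evaluate them.

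## 1 Introduction

A computation in a finite basis is useful only if the error due to the basis is controlled. For clusters of eigenvalues of elliptic operators, Cancès, Dusson, Maday, Stamm, and Vohralík [7] obtained guaranteed bounds on the sum of the eigenvalues and on the density matrix, that is, the spectral projector. Their planewave estimator is explicit because the residual consists of high frequencies, on which the Laplacian is diagonal. It requires a bounded potential and a lower bound for the next eigenvalue. Related results for one-electron and mean-field models are given in [4, 9, 12, 16].

The sum of the lowest eigenvalues is the energy of noninteracting fermions. From this point of view, the squared residual norm in [7] is the expectation of a one-body operator acting *inside the discrete space*. This suggests a question about interacting electrons. Can the whole discretization error be represented by a few-body operator on the discrete space, even when the number of basis functions is barely larger than the number of electrons?

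There are three obstacles.

- The Coulomb cusps [13] limit the convergence of the Galerkin method. With $M$ planewaves, the energy error behaves like $M^{-1}$ [17]. Berry, Tikku, Simon, and Babbush [3] recently proved an upper bound of this order for the periodic ground-state energy. Explicit correlation factors [5, 19] improve on it, with a finite proved gain in regularity [20].
- In a large system, the Galerkin ground state is expected to be almost orthogonal to the exact one, and there may be no useful gap. A global perturbation argument is then unavailable.
- The interaction has long range, so the usual expansions for local lattice Hamiltonians do not apply.

In this article, we answer the question affirmatively for neutral cubic cells with locally bounded nuclear charge (Assumption 2.1). Fix $\alpha$, $r$, and a window width $\Lambda$. For large $K$ with $L\le K^\alpha$, we construct an operator $H_K^{\rm eff}$ on the planewave space of cutoff $K$. It has at most $b$-body terms, with $b$ independent of $K$, $L$, and $N$. Theorem 6.1 shows that

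$$
|E_i-E_i^{\rm eff}|\le K^{-r}\qquad\text{whenever }E_i\le E_1+\Lambda. \tag{1.1}
$$

For a cluster in this window with computed gap $g\in(2K^{-r},1]$, it also gives

$$
\|\gamma^0-\mathcal U^*\gamma^{\rm eff}\mathcal U\|\le K^{-r}/g, \tag{1.2}
$$

where $\mathcal U$ is an explicit unitary operator. No information on the exact spectrum is needed. At fixed density, accuracy $\varepsilon$ is reached with

$$
M\le C_\theta\,N(N/\varepsilon)^\theta \tag{1.3}
$$

planewaves, for any $\theta>0$ (Corollary 6.2). The Pauli principle alone requires $M\ge N/2$. We know of no earlier result that combines arbitrary order with a nearly linear basis for this problem.

Several ideas are borrowed.

- Making a Hamiltonian band-diagonal in kinetic energy is the similarity renormalization of Głazek and Wilson [10] and Wegner [18].
- The expectation that counterterms remove cutoff errors order by order comes from effective field theory [14].
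- Rigorous commutator expansions for local lattice systems appear in [1, 6], and smooth time filters in [11].
- Our screening estimate combines Agmon's method [2] with the device, known for classical Coulomb systems [15], of moving one charge to a point of lower potential.

Our contribution is to control such an expansion for the continuum Coulomb problem. The electric field is treated as an additional generator of the operator algebra, and it is shown to be small on all low-energy states.

Section 2 fixes the setting. Section 3 regularizes the problem and states the screening estimate, which is proved in Appendix A. Section 4 develops the operator calculus, and Section 5 uses it to remove high momenta. The final estimates are in Section 6, and Section 7 concludes.

## 2 Setting

### 2.1 The eigenvalue problem

Let $L\ge1$ and $\Omega=(\mathbb R/L\mathbb Z)^3$. Functions and measures on $\Omega$ are identified with periodic ones on $\mathbb R^3$. For $x\in\Omega$, we write $|x|$ for the distance to the origin and $\langle x\rangle=1+|x|$. The periodic Coulomb kernel is

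$$
w(x)=L^{-3}\sum_{q\in(2\pi/L)\mathbb Z^3\setminus\{0\}}4\pi|q|^{-2}e^{iq\cdot x}.
$$

By scaling, $|\nabla^kw(x)|\le C_k|x|^{-1-k}$ uniformly in $L$.

**Assumption 2.1 (Neutral cell with locally bounded nuclear charge).** The nuclear charge is a nonnegative measure $\nu$ with $\nu(\Omega)=N\in\mathbb N\setminus\{0\}$ and $\nu(B(x,1))\le\bar\nu$ for all $x\in\mathbb R^3$.

This covers point nuclei and the uniform electron gas, and it implies $N\le C\bar\nu L^3$. On $\mathcal H=\bigwedge^NL^2(\Omega;\mathbb C^2)$, define

$$
T=-\sum_i\Delta_i,\qquad \mathcal V[v]=\sum_{i<j}v(x_i-x_j)-\sum_i(v*\nu)(x_i),\qquad H=T+\mathcal V[w].
$$

The operator $H$ is self-adjoint and has compact resolvent. We denote by $E_i(A)$ the $i$-th min–max value of an operator $A$, with $E_i(A)=+\infty$ if $i$ exceeds the dimension. We set $E_i=E_i(H)$.

### 2.2 Planewave discretization

Let $p=-i\nabla$. Let $P_\kappa$ be the orthogonal projector onto the span of the planewave Slater determinants whose momenta all satisfy $|p|\le\kappa$. The discrete space is $\mathcal H_K=\operatorname{Ran}P_K$.

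For a one-electron operator $o$, we write $\mathrm d\Gamma(o)=\sum_io_i$. An operator is *at most $b$-body* if it is a sum of terms each acting on at most $b$ electrons. It then couples only determinants that differ in at most $b$ orbitals. We write $a^*(f)$ and $a(f)$ for the creation and annihilation operators, and $\operatorname{ad}_AB=[A,B]$.

### 2.3 Scales and conventions

Fix $\alpha,r,\Lambda>0$ and suppose from now on that $L\le K^\alpha$. Choose an integer $J\ge8(36\alpha+2r+1)$ and set

$$
\lambda_j=K^{1+(J-j)/8},\qquad \kappa_j=K^{1/8}\lambda_j,\qquad \omega_j=\lambda_{j+1}^2 .
$$

Then $\lambda_J=K$ and, for $0\le j\le J$,

$$
\kappa_j/\omega_j\le K^{-1/2},\qquad \kappa_j^2/\omega_j=K^{1/2},\qquad N^6\lambda_0^{-1/2}\le CK^{-r-1}. \tag{2.1}
$$

The construction uses an expansion order $m$. The analysis uses a small $\delta>0$, and we put $n=K^\delta$. Both are chosen in Section 6.

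All statements are for sufficiently large $K$. Constants may depend on $\bar\nu,\alpha,r,\Lambda,m,\delta$, but not on $K,L,N,\nu$. A number, vector, or operator is called

- *moderate* if its norm is $O(K^c)$, with an exponent $c$ independent of $m$ and $\delta$;
- *small* if it is $K^{-m/2}$ times a moderate quantity;
- *negligible* if its norm is $O(K^{-k})$ for every $k$.

We fix four smooth functions:

- a radial $\chi$ with $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$;
- an even real $\vartheta\in C_c^\infty(-1,1)$, equal to $1$ near $0$, written as $\vartheta(x)=\int\check\vartheta(t)e^{itx}dt$;
- a radially nondecreasing $\mathsf t(p)\le|p|^2$, equal to $|p|^2$ for $|p|\le1$ and constant for $|p|\ge2$;
- a radial Schwartz probability density $\mu$, positive on the closed unit ball, with $\hat\mu$ supported in the unit ball.

The truncated kinetic energies are $T_j=\mathrm d\Gamma(\kappa_j^2\,\mathsf t(p/\kappa_j))$. They are bounded, and $T_jP_{\kappa_j}=TP_{\kappa_j}$.

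We often use the following classical inequality [8, Section 5].

**Lemma 2.2 (Separated spectra).** Let $A$ and $B$ be self-adjoint, with $B$ bounded. Suppose that the spectrum of $B$ lies in an interval at distance at least $g>0$ from the spectrum of $A$. Then $\|X\|\le g^{-1}\|AX-XB\|$ for every bounded $X$ with range in the domain of $A$.

## 3 Regularization and screening

### 3.1 The electric field

Divide $\Omega$ into cubes of side $h=L/\lceil L\rceil$, with centers $z\in\mathcal Z$ and indicator functions $\eta_z$. For a configuration $X=(x_1,\dots,x_N)$, let $\rho_X=\sum_i\delta_{x_i}$. Define the multiplication operators

$$
F_z=\big(\nabla w*\mu*(\rho_X-\nu)\big)(z),\qquad R_z=(\mu*\rho_X)(z).
$$

Let $\mathcal G$ be the set of all $R_z$ and all components of the $F_z$, and put

$$
\mathcal M(X)=\max_{\ell\in\mathcal G}|\ell(X)| .
$$

Each cube contains at most $C\mathcal M$ electrons, and $\mathcal M\le CN$. Moving one electron changes $\mathcal M$ by at most $C$. Up to an additive constant, each $\ell\in\mathcal G$ attached to $z$ equals $\mathrm d\Gamma(e_z)$, where the function $e_z$ satisfies $|\nabla e_z(x)|\le C\langle x-z\rangle^{-3}$. Hence

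$$
|e_z(x)-e_z(x')|\le C|x-x'|\langle x-x'\rangle^3\langle z-x'\rangle^{-3}. \tag{3.1}
$$

Define $w_\lambda$ by $\hat w_\lambda(q)=\hat w(q)\hat\mu(q/\lambda)^2$. Let $y$ and $y_j$ be the periodizations of the Schwartz functions with Fourier transforms

$$
\hat y(q)=4\pi|q|^{-2}\big(\hat\mu(q/\lambda_0)^2-\hat\mu(q)^2\big),\qquad \hat y_j(q)=\hat y(q)\chi\big(q/(2\kappa_j)\big).
$$

Note that $y_0=y$. The function $z\mapsto|F_z|^2$ has frequencies of modulus at most $2$, so the grid integrates it exactly. Parseval's identity then gives

$$
\mathcal V[w_{\lambda_0}]=c_0+\mathcal V[y]+W,\qquad W=\frac{h^3}{8\pi}\sum_{z\in\mathcal Z}|F_z|^2, \tag{3.2}
$$

with an explicit scalar $c_0$.

### 3.2 Low-energy states

Set $H^\sharp=T+\mathcal V[w_{\lambda_0}]$. The following lemma is proved in Appendix A.

**Lemma 3.1 (Screening).** For every fixed $\Lambda'>0$ and $\delta>0$, the operator
$$\mathbf 1(\mathcal M>n)\,\mathbf 1\big(H^\sharp\le E_1(H^\sharp)+\Lambda'\big)$$
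is negligible.

We now pass to a bounded operator. Define

$$
H_0=T_0+\mathcal V[w_{\lambda_0}],\qquad E_*=E_1+\Lambda+3,\qquad \Pi_0=\mathbf 1(H_0\le E_*).
$$

**Lemma 3.2 (Ultraviolet regularization).** For every integer $k\ge1$, there holds $\|(1-P_{k\lambda_0})\Pi_0\|\le C_kK^{-k}$. The operator $\mathbf 1(\mathcal M>n)\Pi_0$ is negligible. Moreover, for all $i$,

$$
\|(HP_{\kappa_0}-P_{\kappa_0}H_0)\Pi_0\|+\big|\min(E_i,E_*)-\min(E_i(H_0),E_*)\big|\le CK^{-r-1}. \tag{3.3}
$$

*Proof.* Hardy's inequality gives $\|\mathcal V[v]\Phi\|\le CN^2\|(1+T)^{1/2}\Phi\|$ for $v=w$. The same holds for $v=w_{\lambda_0}$, which is an average of translates of $w$. So, for $A\in\{H,H^\sharp\}$,
$$|E_1(A)|\le CN^4,\qquad \|(1+T)\Phi\|\le C(\|A\Phi\|+N^4\|\Phi\|).$$
Since $\|w-w_{\lambda_0}\|_{L^2}\le C\lambda_0^{-1/2}$ and $H^2(\Omega)\subset L^\infty(\Omega)$ uniformly in $L\ge1$,

$$
\|(H-H^\sharp)\Phi\|\le CN^2\lambda_0^{-1/2}\big(\|A\Phi\|+N^4\|\Phi\|\big). \tag{3.4}
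$$

By (2.1) and the min–max principle, $\min(E_i,E_*)$ and $\min(E_i(H^\sharp),E_*)$ differ by $O(K^{-r-1})$.

Put $Q_0=1$ and $Q_k=1-P_{k\lambda_0}$. The operator $\mathcal V=\mathcal V[w_{\lambda_0}]$ has norm at most $CN^2\lambda_0$ and changes each momentum by at most $\lambda_0$. Therefore

$$
T_0Q_k\Pi_0-Q_k\Pi_0H_0=-Q_k\mathcal VQ_{k-1}\Pi_0 .
$$

On $\operatorname{Ran}Q_k$ we have $T_0\ge\lambda_0^2$. Lemma 2.2 gives $\|Q_k\Pi_0\|\le CK^{-1}\|Q_{k-1}\Pi_0\|$, which proves the first claim.

In particular, $(1-P_{\kappa_0})\Pi_0$ is negligible and $\Pi_0$ has finite rank. Since $H^\sharp P_{\kappa_0}=H_0P_{\kappa_0}$, the operator $(H^\sharp P_{\kappa_0}-P_{\kappa_0}H_0)\Pi_0$ is negligible. By Lemma 2.2, so is $\mathbf 1(H^\sharp>E_*+1)\Pi_0$. Lemma 3.1 now gives the second claim, and (3.4) bounds the first term in (3.3). For the second term, use $H_0\le H^\sharp$ in one direction and trial vectors from $P_{\kappa_0}\operatorname{Ran}\Pi_0$ in the other. ∎

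## 4 A calculus of few-body operators

The norms of the operators to be expanded grow with the volume. We therefore measure them per cube.

### 4.1 Words and sizes

**Definition 4.1 (Letters, words, and size).** A *letter* with *anchor* $z\in\mathcal Z$ is one of the following:

- a component $\ell$ of $F_z$, for which we set $|\ell|_s=1$;
- an operator $\ell=\mathrm d\Gamma(o)$, for which we set
$$|\ell|_s=\max_{x,x'\in\mathcal Z}\langle x-z\rangle^s\langle x'-z\rangle^s\|\eta_xo\,\eta_{x'}\|.$$

A *word* is a nonempty product of letters. Its anchors need not be close to each other. Let $O=\int\ell_1\cdots\ell_b\,d\varpi$ be a sum or integral of words of bounded length. The *$s$-weight* of a set of these words is the integral of $\prod_i|\ell_i|_s$ over that set with respect to $|\varpi|$.

We say that $O$ has *size* $\sigma$ if it has a representation in which, for all $s$ and $z$, the words having an anchor at $z$ have $s$-weight at most $C_s\sigma(\log K)^C$. It has *total size* $\sigma$ if this bound holds for all the words together.

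Let $\tau^j_t(O)=e^{itT_j}Oe^{-itT_j}$, and define

$$
\mathcal A_jO=\int\check\vartheta(t)\,\tau^j_{t/\omega_j}(O)\,dt,\qquad
\mathcal I_jO=-i\int\check\vartheta(t)\int_0^{t/\omega_j}\tau^j_{t'}(O)\,dt'\,dt .
$$

Consider a planewave matrix element of $O$ that changes $T_j$ by $x$. These two maps multiply it by $\vartheta(x/\omega_j)$ and $(1-\vartheta(x/\omega_j))/x$, respectively. Hence

$$
[T_j,\mathcal I_jO]=O-\mathcal A_jO. \tag{4.1}
$$

If $O$ is self-adjoint, then $\mathcal A_jO$ is self-adjoint and $\mathcal I_jO$ is skew-adjoint.

We also use $\mathcal N_\kappa=\mathrm d\Gamma(1-\chi(2p/\kappa))$ for $\kappa\ge1$. It commutes with $P_\kappa$ and satisfies $\mathcal N_\kappa\ge1-P_\kappa$ and $\mathcal N_\kappa P_{\kappa/2}=0$.

**Lemma 4.2 (Sizes).** Let $O$ and $O'$ have sizes $\sigma$ and $\sigma'$, and let $0\le j\le J$.

1. The commutator $[O,O']$ has size $\sigma\sigma'$. For $\ell\in\mathcal G$, the commutator $[\ell,O]$ has total size $\sigma$, with no increase in word length.
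2. The operator $\tau_t^j(O)$ has size $\sigma$, uniformly for $|t|\le1/\kappa_j$. The operators $\mathcal A_jO$ and $\mathcal I_jO$ have sizes $\sigma$ and $\sigma/\omega_j$.
3. The operators $W$, $\mathcal N_\kappa$, $T_j$, and $\mathcal V[y_j]$ have sizes $1$, $1$, $\kappa_j^2$, and $\kappa_j$. For $\ell\in\mathcal G$, the commutator $[\ell,\mathcal N_\kappa]$ has total size $1/\kappa$.

*Proof.* (1) Let $\ell,\ell'$ be letters anchored at $z,z'$. Their commutator is a letter anchored at one of these points, and

$$
|[\ell,\ell']|_s\le C_s\langle z-z'\rangle^{-3}|\ell|_{s+4}|\ell'|_{s+4}. \tag{4.2}
$$

Indeed, two field components commute. For two letters of the second kind, use $[\mathrm d\Gamma(o),\mathrm d\Gamma(o')]=\mathrm d\Gamma([o,o'])$ and multiply the blocks. In the mixed case, write $[e_z,o']=[e_z-e_z(z'),o']$ and use (3.1).

Now expand $[O,O']$ by the Leibniz rule. Every anchor of a resulting word is an anchor of one of the two original words. Sum first over the other word, using (4.2) and
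$$\sum_{z'\in\mathcal Z}\langle z-z'\rangle^{-3}\le C\log K.$$
Then sum over the word carrying the prescribed anchor. This proves the first claim. The first summation alone proves the second.

(2) Let $\varphi$ have derivatives of order at most $s\ge4$ bounded by $B$. Then

$$
\|\eta_x\varphi(p)\eta_{x'}\|\le C_sB\langle x-x'\rangle^{-s}. \tag{4.3}
$$

On $\mathbb R^3$ this follows by commuting $s$ times with a coordinate. On $\Omega$ one sums over the periodic images.

The bound applies to $u_t=\exp(it\kappa_j^2\mathsf t(p/\kappa_j))$ with $B=C_s(1+\kappa_j|t|)^s$. So $\tau_t^j$ maps a letter of the second kind to a letter with the same anchor. For a field component, write

$$
u_te_zu_t^*-e_z=\sum_{z'}\Big(u_t\big(e_z-e_z(z')\big)u_t^*-\big(e_z-e_z(z')\big)\Big)\eta_{z'} .
$$

By (3.1) and (4.3), the term with index $z'$ defines a letter anchored at $z'$ and carries a factor $\langle z-z'\rangle^{-3}$. This factor sums to $O(\log K)$ in either variable.

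Thus the weights of $\tau_t^j(O)$ obey the bounds for size $\sigma$, multiplied by an $s$-dependent power of $1+\kappa_j|t|$. Since $\check\vartheta$ decays rapidly and $\omega_j\ge\kappa_j$, the remaining claims follow.

(3) The claim for $W$ follows from (3.2). Those for $\mathcal N_\kappa$ and $T_j$ follow from (4.3). By (3.1) and the Schur test, $[e_z,\chi(2p/\kappa)]\eta_{z'}$ defines a letter at $z'$ with $|\cdot|_s\le C_s\kappa^{-1}\langle z-z'\rangle^{-3}$. This gives the last claim.

It remains to treat $\mathcal V[y_j]$. All derivatives of $\hat y_j$ are $O((1+|q|)^{-2})$ and are supported in $|q|\le4\kappa_j$. Their $L^1$ norms are therefore $O(\kappa_j)$.

Before periodization, multiply $y_j$ by a smooth cutoff of unit scale centered at $d\in\mathbb R^3$. The Fourier transform of the product has $L^1$ norm at most $C\kappa_j(1+|d|)^{-4}$. On each pair of cubes, and for each periodic image, Fourier inversion thus writes the pair potential as an integral of products
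$$\eta_z(x)e^{iq\cdot x}\,\eta_{z'}(x')e^{-iq\cdot x'}.$$
The weights sum over $z'$ and the images to $O(\kappa_j)$. The self-interaction term and the nuclear term are one-body multiplications by functions bounded by $C\kappa_j$. ∎

### 4.2 Screened vectors

All word lengths $b$ occurring below are bounded in terms of $m$ and $J$. We assume $\delta\le\delta_0(m)$, where $\delta_0(m)$ is such that $n^b\le K^{1/4}$ for all of them.

A vector $\Phi$ of moderate norm is *screened* if $\mathbf 1(\mathcal M>Cn)\Phi$ is negligible for some constant $C$.

**Lemma 4.3 (Stability of screening).** Let $\Phi$ be screened.

1. If $O$ has moderate size $\sigma$, then $O\Phi$ is screened. Moreover, $\|O\Phi\|\le CK^{3\alpha+1}\sigma\|\Phi\|$ up to a negligible term.
2. Let $S$ be skew-adjoint and of moderate size. Suppose that $[\ell,S]$ has total size $K^{-1/2}$ for all $\ell\in\mathcal G$. Then $e^{tS}\Phi$ is screened, uniformly for $|t|\le1$.
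3. For $\kappa\ge K^{7/8}$, set $\Theta_\kappa=\vartheta(\mathcal N_\kappa)$. Then $\Theta_\kappa\Phi$ is screened, $P_\kappa\Theta_\kappa=\Theta_\kappa$, and $\Theta_\kappa P_{\kappa/2}=P_{\kappa/2}$.

*Proof.* (1) The Cauchy–Schwarz inequality gives

$$
|(\Phi',\mathrm d\Gamma(\eta_xo\eta_{x'})\Phi)|\le\|\eta_xo\eta_{x'}\|\,\|\mathrm d\Gamma(\eta_x)^{1/2}\Phi'\|\,\|\mathrm d\Gamma(\eta_{x'})^{1/2}\Phi\|. \tag{4.4}
$$

A letter $\ell$ therefore maps vectors supported in $\{\mathcal M\le R\}$ to vectors supported in $\{\mathcal M\le R+C\}$, with norm at most $C(1+R)|\ell|_4$. Take $R=Cn$ and sum over words and over the $O(L^3)$ anchors. This handles the main part of $\Phi$. Taking $R=CN$ shows that $\|O\|$ is polynomially bounded, which handles the negligible part.

(2) We may assume that $\Phi$ is supported in $\{\mathcal M\le C_1n\}$. Let
$$G=\mathbf 1(\mathcal M\le(C_1+2)n),\qquad S'=GSG.$$
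Each $\ell\in\mathcal G$ commutes with $G$. Lemma 4.2(1) and the argument above give, for $k\ge1$,

$$
\|\operatorname{ad}_\ell^kS'\|\le C_kK^{-1/2}n^b(\log K)^{C_k}\le C_k'.
$$

Duhamel's formula yields $\|\operatorname{ad}_\ell^ke^{tS'}\|\le C_k$. Applying Lemma 2.2 $k$ times, we obtain

$$
\big\|\mathbf 1(\pm\ell>(C_1+1)n)\,e^{tS'}\,\mathbf 1(\pm\ell\le C_1n)\big\|\le C_kn^{-k}.
$$

Sum over $\ell\in\mathcal G$. Up to a negligible vector, $e^{tS'}\Phi$ is supported in $\{\mathcal M\le(C_1+1)n\}$. On vectors with this support, $S$ and $S'$ agree. By Duhamel's formula again, $e^{tS}\Phi-e^{tS'}\Phi$ is negligible.

(3) The two identities follow from the properties of $\mathcal N_\kappa$. Write $\Theta_\kappa=\int\check\vartheta(t)e^{it\mathcal N_\kappa}dt$. The range $|t|>K^{1/4}$ contributes a negligible operator. For $|t|\le K^{1/4}$, part (2) applies to $S=it\mathcal N_\kappa$ by Lemma 4.2(3). ∎

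### 4.3 Momentum localization

A vector $\Phi$ is *$j$-regular* if it is screened and $(1-P_{C\lambda_j})\Phi$ is small for some constant $C$.

An operator is *$j$-confined* if, for every constant $C$, it maps $\operatorname{Ran}P_{C\lambda_j}$ into $\operatorname{Ran}P_{C'\lambda_j}$ for some constant $C'$. This property is preserved by sums and products, and by the maps $\tau_t^j$, $\mathcal A_j$, and $\mathcal I_j$.

**Lemma 4.4 (Stability of regularity).** Let $0\le j\le J$.

1. A $j$-confined operator of moderate size preserves $j$-regularity.
2. If $S$ is skew-adjoint, $j$-confined, and of size $K^{-1/2}$, then $e^{tS}$ preserves $j$-regularity for $|t|\le1$.
3. If $O$ is at most $b$-body, then $\mathcal A_jO$ is $(j+1)$-confined.

*Proof.* Let $\Phi$ be $j$-regular with constant $C$, and put $\Phi'=\Theta_{2C\lambda_j}\Phi$. By Lemma 4.3(3), $\Phi'$ is screened and lies in $\operatorname{Ran}P_{2C\lambda_j}$, while $\Phi-\Phi'$ is screened and small. Lemma 4.3(1) now gives (1).

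In (2), screening follows from Lemmas 4.2(1) and 4.3(2). Take $\kappa=C'\lambda_j$, with $C'$ so large that $\mathcal N_\kappa S^k\Phi'=0$ for $k<m$. The terms of order less than $m$ in the Taylor expansion of $e^{-tS}\mathcal N_\kappa e^{tS}\Phi'$ then vanish. Hence

$$
\|(1-P_\kappa)e^{tS}\Phi'\|\le\|\mathcal N_\kappa e^{tS}\Phi'\|\le\sup_{|t'|\le1}\|(\operatorname{ad}_S^m\mathcal N_\kappa)e^{t'S}\Phi'\|.
$$

The right-hand side is small by Lemma 4.3(1), since $\operatorname{ad}_S^m\mathcal N_\kappa$ has size $K^{-m/2}$.

For (3), apply $\mathcal A_jO$ to a determinant in $\operatorname{Ran}P_{C\lambda_{j+1}}$. At most $b$ orbitals are replaced, and $T_j$ rises by at most $\lambda_{j+1}^2$. Every new orbital therefore has truncated kinetic energy at most $(bC^2+1)\lambda_{j+1}^2<\kappa_j^2$. In this range, that energy equals $|p|^2$. ∎

## 5 Elimination of high momenta

### 5.1 Construction

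For $j=0,\dots,J$, we define recursively

$$
H_j=c_0+T_j+Y_j,\qquad Y_j=\mathcal A_{j-1}\cdots\mathcal A_0\mathcal V[y_j]+Z_j,\qquad Z_0=W. \tag{5.1}
$$

For $j=0$, this agrees with Section 3.2 by (3.2).

Suppose that $H_j$ is given. Assign degree $0$ to $T_j$, degree $1$ to $Y_j$, and degree $k$ to $S^{(k)}$. For $k=1,\dots,m$, let $Y^{(k)}$ be the part of degree $k$ of the formal series

$$
\exp\big(\operatorname{ad}_{S^{(1)}+\dots+S^{(k-1)}}\big)(T_j+Y_j),
$$

and put $S^{(k)}=\mathcal I_jY^{(k)}$. In particular, $Y^{(1)}=Y_j$. Set

$$
S_j=\sum_{k=1}^mS^{(k)},\qquad D_j=\mathcal A_j\sum_{k=1}^mY^{(k)},\qquad Z_{j+1}=\mathcal A_j\Big(Z_j+\sum_{k=2}^mY^{(k)}\Big), \tag{5.2}
$$

and $\widetilde H_j=c_0+T_j+D_j$. None of these operators depends on $\delta$.

**Lemma 5.1 (One elimination step).** The operators $Y_j$, $D_j$, and $S_j$ are $j$-confined and have sizes $\kappa_j$, $\kappa_j$, and $K^{-1/2}$. Moreover,

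$$
(e^{S_j}H_je^{-S_j}-\widetilde H_j)\Phi\ \text{ is small for screened }\Phi, \tag{5.3}
$$

and, if $j<J$,

$$
(\widetilde H_j-H_{j+1})\Phi\ \text{ is small for $(j+1)$-regular }\Phi. \tag{5.4}
$$

*Proof.* We show by induction that $Z_j$ has size $K^{1/2}$ and that $Y_j$ is $j$-confined. This holds for $j=0$, because $Y_0$ changes each momentum by at most $\lambda_0$.

Assume it for $j$. By Lemma 4.2, $Y_j$ has size $\kappa_j$. By (4.1),
$$[S^{(k)},T_j]=\mathcal A_jY^{(k)}-Y^{(k)},$$
so $T_j$ can be removed from every commutator. Induction on $k$ shows that $Y^{(k)}$ and $S^{(k)}$ are $j$-confined, with sizes $\kappa_j(\kappa_j/\omega_j)^{k-1}$ and $(\kappa_j/\omega_j)^k$. By (2.1), $Z_{j+1}$ has size $K^{1/2}$. By Lemma 4.4(3), $Y_{j+1}$ is $(j+1)$-confined. This closes the induction.

For $1\le k\le m$, the part of degree $k$ of $e^{S_j}H_je^{-S_j}$ is $Y^{(k)}+[S^{(k)},T_j]=\mathcal A_jY^{(k)}$. Taylor's formula thus gives

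$$
e^{S_j}H_je^{-S_j}-\widetilde H_j=R+\int_0^1\frac{(1-t)^m}{m!}e^{tS_j}(\operatorname{ad}_{S_j}^{m+1}H_j)e^{-tS_j}\,dt,
$$

where $R$ is a finite sum of commutators of degree greater than $m$. Both $R$ and $\operatorname{ad}_{S_j}^{m+1}H_j$ have size $\kappa_jK^{-m/2}$. Lemma 4.3 gives (5.3).

Finally,

$$
\widetilde H_j-H_{j+1}=T_j-T_{j+1}+\mathcal A_j\cdots\mathcal A_0\mathcal V[y_j-y_{j+1}].
$$

This operator has moderate norm, so it suffices to show that it vanishes on $\operatorname{Ran}P_{C\lambda_{j+1}}$. This is clear for the kinetic part. By Lemma 4.4(3), the last term maps that space into $\operatorname{Ran}P_{\kappa_{j+1}}$. Its compression to $\operatorname{Ran}P_{\kappa_{j+1}}$ is zero, because $\hat y_j=\hat y_{j+1}$ for $|q|\le2\kappa_{j+1}$. This proves (5.4). ∎

### 5.2 Localization of the transformed eigenvectors

Let $\mathcal U_0=1$ and $\mathcal U_{j+1}=e^{S_j}\mathcal U_j$. Define

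$$
\widehat H_j=\mathcal U_jH_0\,\mathcal U_j^*,\qquad \Pi_j=\mathcal U_j\Pi_0\,\mathcal U_j^*=\mathbf 1(\widehat H_j\le E_*).
$$

The operator $\widehat H_j$ has exactly the spectrum of $H_0$, whereas $H_j$ is few-body.

**Theorem 5.2 (Descent through the scales).** For $0\le j\le J+1$, the unit vectors of $\operatorname{Ran}\Pi_j$ are $j$-regular, uniformly. For $0\le j\le J$ and $j$-regular $\Phi$, the vectors $(\widehat H_j-H_j)\Phi$ and $(\widehat H_{j+1}-\widetilde H_j)\Phi$ are small.

*Proof.* We have $\widehat H_0=H_0$, and Lemma 3.2 gives the claim on $\Pi_0$. Assume the claims on $\Pi_j$ and on $\widehat H_j-H_j$.

*Step 1: comparison of the operators.* If $\Phi$ is $j$-regular, so is $e^{-S_j}\Phi$. The induction hypothesis and (5.3) show that

$$
(\widehat H_{j+1}-\widetilde H_j)\Phi\ \text{ is small.} \tag{5.5}
$$

For $j<J$, (5.4) then gives the claim on $\widehat H_{j+1}-H_{j+1}$. By Lemma 4.4(2), the unit vectors of $\operatorname{Ran}\Pi_{j+1}$ are $j$-regular. It remains to improve this to $(j+1)$-regularity. We abbreviate $\Pi=\Pi_{j+1}$, $\widehat H=\widehat H_{j+1}$, $\omega=\omega_j$, and $\tau_t=\tau_t^j$.

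*Step 2: operators that lower the kinetic energy.* Let $O$ be $j$-confined and of moderate size. Suppose that all its nonzero planewave matrix elements lower $T_j$ by at least $\omega$. We claim that

$$
\|O\Pi\|\le\frac C\omega\sup_{|t|\le1/\kappa_j}\|[D_j,\tau_tO]\Pi\|+\text{a small term}. \tag{5.6}
$$

Choose a smooth $\varphi$ equal to $1$ on $[-\|T_j\|,-\omega]$ and supported in $[-\|T_j\|-\omega,-\omega/2]$. We can take $\varphi'$ to consist of two fixed bumps rescaled to width $\omega$. Writing $\varphi(x)=\int\check\varphi(t)e^{itx}dt$, we then have
$$|t\check\varphi(t)|\le C_k(1+\omega|t|)^{-k}\qquad\text{for all }k.$$

The hypothesis on $O$ gives $\int\check\varphi(t)\tau_tO\,dt=O$. On the other hand,

$$
\int\check\varphi(t)e^{it\widehat H}Oe^{-it\widehat H}\Pi\,dt=0 .
$$

Indeed, by (3.3), the energies in $\operatorname{Ran}\Pi$ are within $\Lambda+4<\omega/2$ of the bottom of the spectrum of $\widehat H$.

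Subtract the two identities and use Duhamel's formula. Since $\Pi$ commutes with $\widehat H$,

$$
\|O\Pi\|\le\int|t\check\varphi(t)|\sup_{|t'|\le|t|}\|[\widehat H-T_j,\tau_{t'}O]\Pi\|\,dt .
$$

The range $|t|>1/\kappa_j$ is negligible by (2.1), because the operator norms are polynomially bounded.

For $|t'|\le1/\kappa_j$, put $O'=\tau_{t'}O$, and let $\Psi\in\operatorname{Ran}\Pi$ be a unit vector. Replacing $\widehat H-T_j$ by $D_j$ in the commutator produces the error

$$
(\widehat H-\widetilde H_j)O'\Psi-O'(\widehat H-\widetilde H_j)\Psi .
$$

The first term is small by (5.5), because $O'\Psi$ is $j$-regular. The vector $(\widehat H-\widetilde H_j)\Psi$ is small by (5.5). It is also screened, by Lemma 4.3(1) and because $\widehat H\Psi\in\operatorname{Ran}\Pi$. So the second term is small by Lemma 4.3(1). This proves (5.6).

Now suppose that $O$ has moderate size $\sigma$ and lowers $T_j$ by at least $(m+1)\omega$. The map $O\mapsto\omega^{-1}[D_j,\tau_tO]$ preserves confinement and multiplies the size by $K^{-1/2}$. It reduces the guaranteed lowering of $T_j$ by at most $\omega$. We can therefore apply (5.6) $m$ times. The final operator has size $\sigma K^{-m/2}$, and all the error terms obey a bound with the same exponent. Consequently,

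$$
O\Pi\ \text{ is small.} \tag{5.7}
$$

*Step 3: absence of fast electrons.* Let $\Psi\in\operatorname{Ran}\Pi$ be a unit vector, with $(1-P_{C_1\lambda_j})\Psi$ small. Put $C_2=\sqrt{m+5}$ and

$$
\psi(p)=\chi\Big(\frac p{C_1\lambda_j}\Big)-\chi\Big(\frac p{C_2\lambda_{j+1}}\Big),\qquad
f_x^+=\psi(p)\delta_x,\qquad f_{x'}^-=\chi\Big(\frac p{\lambda_{j+1}}\Big)\delta_{x'} .
$$

Both orbitals carry the same fixed spin. Let $x$ and $x'$ lie in the cube with center $z$. Then $O_{x,x'}=a^*(f_{x'}^-)a(f_x^+)$ is a $j$-confined letter of moderate size. It lowers $T_j$ by at least $(C_2^2-4)\omega=(m+1)\omega$, so (5.7) applies.

Set $\Xi=a(f_x^+)\Psi$. The anticommutation relations give

$$
\int\eta_z(x')\|O_{x,x'}\Psi\|^2dx'=\int\eta_z(x')\Big(\|f_{x'}^-\|^2\|\Xi\|^2-\|a(f_{x'}^-)\Xi\|^2\Big)dx' .
$$

The first term on the right is at least $c\lambda_{j+1}^3\|\Xi\|^2$. The subtracted term is bounded by the expectation in $\Xi$ of the letter
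$$\mathrm d\Gamma\big(\chi(p/\lambda_{j+1})\,\eta_z\,\chi(p/\lambda_{j+1})\big).$$
Up to a negligible vector, $\Xi$ has at most $Cn$ electrons in each cube. By (4.3) and (4.4), this expectation is at most $Cn\|\Xi\|^2$ plus a negligible term.

Since $n\ll\lambda_{j+1}^3$, the vector $\Xi$ is small. Integrating $\|\Xi\|^2$ over $x$ and summing over the two spins shows that $\mathrm d\Gamma(\psi^2)^{1/2}\Psi$ is small. The inequality

$$
1-P_{2C_2\lambda_{j+1}}\le\mathrm d\Gamma(\psi^2)+1-P_{C_1\lambda_j}
$$

completes the proof. ∎

## 6 Final estimates

We have controlled $\widetilde H_J$ only where the field is small. To exclude spurious eigenvalues, we add a polynomial penalty:

$$
H_K^{\rm eff}=P_K\big(c_0+T+D_J+Q\big)P_K\ \text{ on }\mathcal H_K,\qquad Q=\sum_{\ell\in\mathcal G}\big(\ell/n^2\big)^{2k}. \tag{6.1}
$$

The integer $k$ is chosen below. We write $E_i^{\rm eff}=E_i(H_K^{\rm eff})$ and $\mathcal U=e^{S_J}\cdots e^{S_0}$.

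**Theorem 6.1 (Bounds of arbitrary order for eigenvalues and density matrices).** Let $\bar\nu,\alpha,r,\Lambda>0$. There are parameters $m,\delta,k$ and constants $b,K_0$, depending only on these four numbers, such that the following holds. Let Assumption 2.1 be satisfied, with $K\ge K_0$ and $1\le L\le K^\alpha$.

1. The operator $H_K^{\rm eff}$ is self-adjoint and at most $b$-body. Its planewave coefficients are obtained in $O(K^b)$ arithmetic operations from Fourier coefficients of $\nu$ and values of fixed functions.

2. If $E_i\le E_1+\Lambda$ or $E_i^{\rm eff}\le E_1^{\rm eff}+\Lambda$, then
$$
E_i^{\rm eff}-K^{-r}\le E_i\le E_i^{\rm eff}+K^{-r}. \tag{6.2}
$$

3. Let $I=\{i_-,\dots,i_+\}$ with $E_{i_+}^{\rm eff}\le E_1^{\rm eff}+\Lambda$. Set $E_0^{\rm eff}=-\infty$ and suppose that
$$
g:=\min\{1,\ E^{\rm eff}_{i_-}-E^{\rm eff}_{i_--1},\ E^{\rm eff}_{i_++1}-E^{\rm eff}_{i_+}\}>2K^{-r}.
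$$
Then the exact cluster $(E_i)_{i\in I}$ is separated from the rest of the spectrum. The spectral projectors $\gamma^0$ of $H$ and $\gamma^{\rm eff}$ of $H_K^{\rm eff}$ for the indices $I$ satisfy, in operator and Hilbert–Schmidt norm,
$$
\|\gamma^0-\mathcal U^*\gamma^{\rm eff}\mathcal U\|\le\frac{K^{-r}}g,\qquad
\|\gamma^0-\mathcal U^*\gamma^{\rm eff}\mathcal U\|_{\mathfrak S_2}\le\sqrt{2|I|}\,\frac{K^{-r}}g. \tag{6.3}
$$

*Proof.* Write $\widehat H=\widehat H_{J+1}$ and $\Pi=\Pi_{J+1}$. For the moment, $m$ is arbitrary. Take $\delta=\delta_0(m)/3$, so that Theorem 5.2 holds with both $n$ and $n^3$ as the screening threshold. There is an exponent $p_0=p_0(m)$ with
$$\|\widetilde H_J\|+\|\widehat H\|+|E_*|\le K^{p_0}.$$
Choose $k$ with $k\delta\ge2p_0+m+3\alpha$. Note that $H_K^{\rm eff}=P_K(\widetilde H_J+Q)P_K$.

*Upper bound for $E_i^{\rm eff}$.* Let $\Psi\in\operatorname{Ran}\Pi$ be a unit vector. It is $(J+1)$-regular, and $\lambda_{J+1}=K^{7/8}$. Hence $\Phi=\Theta_K\Psi$ is a screened vector of $\mathcal H_K$, and $\Phi-\Psi$ is small. Up to a negligible term, $\|Q\Phi\|\le CL^3n^{-2k}$, which is small. Theorem 5.2 then shows that

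$$
(\Theta_K-1)\Pi\quad\text{and}\quad(H_K^{\rm eff}\Theta_K-\Theta_K\widehat H)\Pi\quad\text{are small.} \tag{6.4}
$$

By the min–max principle, $E_i^{\rm eff}\le E_i(H_0)$ up to a small term, whenever $E_i(H_0)\le E_*$.

*Lower bound for $E_i^{\rm eff}$.* Let $\Phi\in\mathcal H_K$ be a unit vector with $(\Phi,H_K^{\rm eff}\Phi)\le E_*$. Then $(\Phi,Q\Phi)\le K^{p_0}$. Put $\Phi'=\mathbf 1(\mathcal M\le n^3)\Phi$. Since $Q\ge n^{2k}\mathbf 1(\mathcal M>n^3)$,

$$
\|\Phi-\Phi'\|\le K^{p_0/2}n^{-k}\le K^{-p_0-m}.
$$

So $\Phi'$ is $J$-regular for the threshold $n^3$. By Theorem 5.2, $(\widehat H-\widetilde H_J)\Phi'$ is small, and hence so is $(\widehat H-\widetilde H_J)\Phi$. Since $Q\ge0$, we obtain
$$(\Phi,\widehat H\Phi)\le(\Phi,H_K^{\rm eff}\Phi)+\text{a small term}.$$
Therefore $E_i(H_0)\le E_i^{\rm eff}$ up to a small term, whenever $E_i^{\rm eff}\le E_*$.

All these small terms are $O(K^{c-m/2})$, with $c$ independent of $m$. Fix $m\ge2(c+r+1)$. Together with (3.3), we conclude that

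$$
\min(E_i,E_*),\qquad\min(E_i(H_0),E_*),\qquad\min(E_i^{\rm eff},E_*) \tag{6.5}
$$

differ by $O(K^{-r-1})$, uniformly in $i$. This proves (2).

*Density matrices.* By (6.5), the cluster $I$ is separated for each of the three operators. Let $\gamma$ be the corresponding projector of $H_0$, so that $\gamma\le\Pi_0$. The interval $[E_{i_-}(H_0),E_{i_+}(H_0)]$ is at distance at least $g/2$ from all $E_i$ and $E_i^{\rm eff}$ with $i\notin I$.

Apply Lemma 2.2 to $(1-\gamma^0)P_{\kappa_0}\gamma$, using (3.3). Apply it also to $(1-\gamma^{\rm eff})\Theta_K\mathcal U\gamma$, using (6.4). This gives

$$
\|(1-\gamma^0)\gamma\|+\|(1-\gamma^{\rm eff})\mathcal U\gamma\|\le CK^{-r-1}/g .
$$

Orthogonal projectors of equal finite rank satisfy $\|\gamma_1-\gamma_2\|=\|(1-\gamma_1)\gamma_2\|$. The first bound in (6.3) follows. The second follows because the difference has rank at most $2|I|$.

*Construction cost.* Formulas (5.1), (5.2), and (6.1) use a bounded number of products, sums over $\mathcal Z$, and applications of $\mathcal A_j$ and $\mathcal I_j$. The last two multiply matrix elements by explicit numbers. Every operator involved has bounded body order and changes each momentum by at most $C\lambda_0$. Coefficients with external momenta at most $K$ therefore involve only intermediate momenta at most $C\lambda_0$. There are polynomially many of these, which proves (1) after enlarging $b$. ∎

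**Corollary 6.2 (Nearly linear basis size).** Fix $\bar\nu,\Lambda,\theta>0$ and let Assumption 2.1 hold. For all $L\ge1$ and $0<\varepsilon\le1$, the eigenvalues in $[E_1,E_1+\Lambda]$ are approximated within $\varepsilon$ by those of an operator (6.1) using at most

$$
CL^3(L/\varepsilon)^\theta
$$

planewaves. The constant $C$ and the body order depend only on $\bar\nu,\Lambda,\theta$. If $L^3\le v_0N$, the number of planewaves is at most $C'N(N/\varepsilon)^\theta$, where $C'$ also depends on $v_0$.

*Proof.* Take $\alpha=r=3/\theta$ and $K=K_0(L/\varepsilon)^{\theta/3}$, with $K_0\ge1$. Then $L\le K^\alpha$ and $K^{-r}\le\varepsilon$. There are $O(L^3K^3)$ planewaves. ∎

**Remark 6.3 (A posteriori estimate for the uncorrected method).** Let $E_{iK}$ be the Galerkin eigenvalues of $H$ in $\mathcal H_K$. Under the assumptions of Theorem 6.1, let $I$ be any set of indices covered by (6.2). Then $\sum_{i\in I}(E_{iK}-E_i^{\rm eff})$ equals the true error $\sum_{i\in I}(E_{iK}-E_i)$ within $|I|K^{-r}$. This estimator requires no gap and no eigenvalue computation in a larger basis.

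## 7 Conclusion

For neutral periodic Coulomb systems with locally bounded nuclear charge, few-body corrections remove the planewave error in the low-lying spectrum to any algebraic order. It suffices that the cutoff grow like an arbitrarily small power of the cell size. Multiplicities and small gaps do not affect the eigenvalue bounds.

The result has three limitations. We have not evaluated $b$ and $K_0$, and the values produced by the proof are very large, so (6.2) is not yet a practical certificate. The condition $L\le K^\alpha$ excludes the limit $L\to\infty$ at fixed cutoff. Finally, the theorem controls the basis size and the cost of assembling the discrete problem, not the cost of solving it.

## Appendix A. Proof of Lemma 3.1

*Step 1: the smoothed potential.* Fix a smooth radial probability density $\mu_0$ supported in $B(0,1)$. For a configuration $X$, define

$$
\phi=w*\mu_0*(\rho_X-\nu),\qquad u=\phi-\min\phi,\qquad U=\max u .
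$$

By neutrality, $-\Delta u=4\pi\mu_0*(\rho_X-\nu)\ge-C$. The mean value inequality gives
$$\int_{B(z,7)}u\le C(1+u(z))\qquad\text{for every }z.$$
Test the equation with a cutoff supported in $B(z,7)$ and equal to $1$ on $B(z,6)$. This gives the same bound for $\rho_X(B(z,5))$, and hence for $|\Delta u|$ on $B(z,4)$. Interior elliptic estimates yield

$$
\sup_{B(z,3)}(u+|\nabla u|)+\rho_X(B(z,3))\le C(1+u(z)). \tag{A.1}
$$

The function $u$ is subharmonic outside the unit balls around the electrons, so it attains its maximum on one of these closed balls. With $A_i=1+u(x_i)$, (A.1) gives

$$
1+U\le C\max_iA_i. \tag{A.2}
$$

For fixed $z$, we have $|\nabla_X\phi(z)|^2\le C\sum_i\langle z-x_i\rangle^{-4}\le C(1+U)$. The bound passes to maxima and minima over $z$. Thus, almost everywhere,

$$
|\nabla_Xu(z)|^2+|\nabla_XU|^2\le C(1+U). \tag{A.3}
$$

Since $\hat\mu_0>0$ on the support of $\hat\mu$, the field $F_z$ is the convolution of $u$ with a fixed Schwartz function. Together with (A.1), this gives

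$$
\mathcal M\le C(1+U). \tag{A.4}
$$

*Step 2: two partitions of unity.* Put $t=n^{1/8}$ and choose an integer $s\ge2$ with $N+L^3\le Ct^s$. The first partition selects an electron at high potential:

$$
\pi_i=A_i^s\Big/\Big(\sum_jA_j^{2s}\Big)^{1/2}.
$$

By (A.1)–(A.3), $|\nabla_XA_i|\le C\max_jA_j$. Hölder's inequality gives

$$
\sum_i\pi_i^2A_i\ge N^{-\frac1{2s+1}}\max_iA_i\ge ct^{-1/2}(1+U),\qquad
\sum_i|\nabla_X\pi_i|^2\le CN^{1/s}\le Ct. \tag{A.5}
$$

The second partition selects an empty ball at low potential. For $z\in\Omega$, set

$$
g_z=(1+u(z)/t)^{-s},\qquad \zeta_z=\min\{1,(t\operatorname{dist}(z,X)-1)_+\},\qquad
\beta_z=\frac{g_z\zeta_z}{\|g\zeta\|_{L^2(\Omega)}}.
$$

Consider a cube on which $u\le t^2$ somewhere. By (A.1), $u\le Ct^2$ throughout the cube, $g$ varies on it by a bounded factor, and at most $Ct^2$ electrons are nearby. The balls of radius $2/t$ around these electrons have total volume $O(1/t)$. So $\zeta=1$ on at least half of the cube.

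The other cubes contribute at most $CL^3t^{2-2s}\le C$ to $\int g^2(1+u)$. A cube containing a zero of $u$ contributes at least $c>0$ to $\int g^2\zeta^2$. It follows that $\int g^2\le C\int g^2\zeta^2$. Using (A.3) and $|\nabla_X\zeta_z|\le t$, we obtain

$$
\int\beta_z^2(1+u(z))\,dz\le Ct^2,\qquad \int|\nabla_X\beta_z|^2dz\le Ct^2+Ct^{-2}(1+U). \tag{A.6}
$$

*Step 3: moving one electron.* Let $\Phi\in\mathcal H$ be normalized, with finite kinetic energy. Write $\langle\cdot\rangle_\Phi$ for expectations in $\Phi$. Set $\Xi_z=\sqrt N\pi_1\beta_z\Phi$, so that $\int\|\Xi_z\|^2dz=1$.

Fix $z$ and the position and spin of the first electron. Then $\Xi_z$ is antisymmetric in the other electrons and vanishes if one of them lies in $B(z,1/t)$. Let $f_z$ be a fixed smooth normalized orbital rescaled to this ball.

The terms of the antisymmetrized product $a^*(f_z)\Xi_z(x_1,\cdot)$ have disjoint supports. Its norm and energy are therefore those of the ordinary product. We apply $H^\sharp\ge E_1(H^\sharp)$ to this vector and integrate over the fixed variables.

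By the IMS localization formula, the resulting kinetic energy is at most

$$
\Big\langle T+\sum_i|\nabla_X\pi_i|^2+\int|\nabla_X\beta_z|^2dz\Big\rangle_\Phi-\int\|\nabla_1\Xi_z\|^2dz+Ct^2. \tag{A.7}
$$

For the potential energy, we use the decomposition

$$
w_{\lambda_0}=w*\mu_0+\xi+\text{constant}+O(\lambda_0^{-1}), \tag{A.8}
$$

where $\xi\ge0$ is bounded by the periodization of $|x|^{-1}\mathbf 1(|x|\le2)$. To see this, note that by Newton's theorem, $w-w*\mu_0$ is a constant plus the periodization of a function between $0$ and $|x|^{-1}\mathbf 1(|x|\le1)$. Now convolve with the radial probability density defining $w_{\lambda_0}$. This preserves the bound $|x|^{-1}$ and changes the Lipschitz function $w*\mu_0$ by $O(\lambda_0^{-1})$. It creates only a tail $O(\lambda_0^{-1}|x|^{-4})$ in $|x|>2$.

Since $N\le\lambda_0$, (A.8) shows that moving the first electron from $x_1$ to $x$ changes the potential energy by at most

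$$
u(x)-u(x_1)+(\xi*\rho_X)(x)+(\xi*\nu)(x_1)+C .
$$

By (A.1), the first and third terms have average at most $Ct(1+u(z))$ against $|f_z(x)|^2$. The local Hardy inequality and Assumption 2.1 give $\xi*\nu\le-\Delta+C$. The fourth term is thus absorbed by the negative term in (A.7), up to a constant.

Combining these bounds with (A.5) and (A.6), we find

$$
E_1(H^\sharp)\le\langle H^\sharp\rangle_\Phi+Ct^3-(ct^{-1/2}-Ct^{-2})\langle1+U\rangle_\Phi .
$$

In particular,

$$
\langle H^\sharp\rangle_\Phi\le E_1(H^\sharp)+C\quad\Longrightarrow\quad\langle1+U\rangle_\Phi\le C't^4. \tag{A.9}
$$

*Step 4: the tail bound.* Let $\Pi=\mathbf 1(H^\sharp\le E_1(H^\sharp)+\Lambda')$ and $G=\exp\sqrt{1+U}$. By (A.3), $|\nabla_XG|\le CG$.

Let $\Psi$ be a normalized eigenvector for the largest eigenvalue of the finite-rank operator $\Pi G^2\Pi$. Then $\|G\Psi\|=\|G\Pi\|$ and $\Pi G^2\Psi=\|G\Psi\|^2\Psi$. With $A=H^\sharp-E_1(H^\sharp)$, the IMS formula gives

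$$
(G\Psi,AG\Psi)=\operatorname{Re}(G^2\Psi,A\Psi)+\||\nabla_XG|\Psi\|^2\le(\Lambda'+C)\|G\Psi\|^2 .
$$

So (A.9) applies to $\Phi=G\Psi/\|G\Psi\|$. By Jensen's inequality,

$$
\|G\Pi\|^{-2}=\langle G^{-2}\rangle_\Phi\ge\exp\big(-2\langle1+U\rangle_\Phi^{1/2}\big)\ge e^{-Ct^2}.
$$

Finally, (A.4) yields
$$\|\mathbf 1(\mathcal M>n)\Pi\|\le\exp(Cn^{1/4}-cn^{1/2}),$$
which is negligible. ∎
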